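# Multi-Fidelity Reinforcement Learning with a Number of Simulator Switches Independent of Model Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reinforcement learning (RL) agent with a chain of simulators can save expensive samples by returning to cheaper levels, but each change of level has a cost of its own. For $D$ levels with $|\Sigma|$ parameters each, Cutler, Walsh and How bound the number of changes by $D+2D|\Sigma|$. We remove the dependence on $|\Sigma|$. With trajectory access and arbitrary KWIK model learners, our algorithm finds an $\epsilon$-optimal policy using polynomially many samples and $\tilde O(D^3/(\epsilon^2(1-\gamma)^3))$ level changes. For standard learners, its total cost depends only on the part of each level that the cheaper levels cannot prune. Two lower bounds accompany this result. An algorithm that never tries a prunable action can be forced to make $\Omega(D|\Sigma|)$ changes. An algorithm with any size-independent cost overhead can be forced to make $\Omega(D/(\epsilon(1-\gamma)^2))$ changes, which our algorithm matches up to logarithms on deterministic chains of fixed length.**

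***Index Terms*—Reinforcement Learning, Multi-Fidelity Simulation, Sample Complexity, Switching Cost**

## I. INTRODUCTION

Robots are often developed alongside several simulators, ranging from crude and fast to detailed and slow. When cheaper simulators are optimistic about more expensive ones, an action that looks poor at one level need not be tried at the next. Using this fact requires moving between levels in both directions, because the real world determines which questions are worth asking of the simulators. Each move may mean stopping and restarting hardware.

Cutler, Walsh and How [1] formalized this problem as *Multi-Fidelity Reinforcement Learning* (MFRL). Their main result [1, Theorem 3] gives a polynomial bound on the samples in each visit to a level and a bound of $D+2D|\Sigma|$ on the number of level changes. The second bound allows one interruption for every model parameter.

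A small number of changes is easy to achieve on its own, since an agent can visit each level once, in order. The difficulty is to keep the savings that come from going back. In this paper we show that these savings are compatible with a number of changes that does not grow with the model.

Our algorithm, *Deferred MFRL*, places its questions for the simulators in queues. It plans with a penalty on the questions already queued and a small bonus on the others. It leaves the current level only when this modified value falls below the ordinary optimistic value.

Our contributions are (1) a bound on level changes that is independent of $|\Sigma|$, (2) a simultaneous bound on total cost in terms of the state-action pairs that cannot be pruned, and (3) lower bounds showing that some prunable pairs must be tried, and that polynomial dependence on the chain length, horizon and accuracy is unavoidable.

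## II. RELATED WORK

The closest work is [1], which builds on the "Knows What It Knows" (KWIK) framework [2] and on one-way transfer of heuristics [3]. Later multi-fidelity methods use Gaussian processes [4], control variates [5], [6], or information gain [7]. Wu et al. [8] give upper and lower bounds for online learning aided by a fixed data set from a shifted environment. Multi-fidelity bandits have instance-dependent bounds on regret and cost [9], [10]. To our knowledge, none of this work improves the bound of [1] on level changes.

When an optimistic heuristic is supplied in advance, exploration is known to depend only on the pairs that it fails to exclude [11], [3]. Related regret bounds appear in [12], [13]. Our sets of unprunable pairs adapt this idea. Here, however, each heuristic value must be bought from a simulator, and the issue is how to group the purchases.

Low-switching and multi-batch RL limit how often a policy is updated in a single environment [14]–[16], and batch counts independent of the number of states are known there [15], [16]. Their sample bounds scale with the whole model. By contrast, we limit changes of environment while competing with the size of an unknown subset of the model.

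Several of our tools have precedents. The penalty on queued pairs resembles the *virtual loss* of parallel tree search [17], and delayed evaluation of heuristics is used in batched A* [18]. Sampling with probability inversely proportional to cost follows Pitt's vertex cover algorithm [19]. Our first lower bound is in the spirit of Martelli's examples for inconsistent heuristics [20].

## III. BACKGROUND AND ASSUMPTIONS

### A. Reinforcement Learning

The levels $\Sigma_1,\dots,\Sigma_D$ are Markov decision processes (MDPs), and $\Sigma_D$ is the real world. As in the analysis of [1], they share their states and actions. The state set $S$ and the set $\mathcal X$ of state-action pairs are finite, and the available actions may depend on the state. Level $d$ has mean rewards $R_d\in[0,1]$, transitions $T_d$, and optimal values $Q_d^*,V_d^*$ under a common discount $\gamma$. Policies are stationary and deterministic. We write

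$$H=\frac1{1-\gamma},\qquad L=\frac H\epsilon,\qquad 0<\epsilon\le H .$$

A *rollout* follows a policy from a given state and ends after each step with probability $1-\gamma$. Its expected length is $H$, and its expected total reward is the value of the policy.

We use the simulation lemma [21] in the following form. Suppose that two MDPs have rewards in $[0,1]$ that differ by at most $\alpha$, and transitions that differ by at most $\alpha$ in $\ell_1$. Then their policy values and optimal $Q$-values differ by at most $2\alpha H^2$. Also, rollouts of one policy in the two MDPs can be coupled step by step so that they differ with probability at most $\alpha H$.

### B. The KWIK Framework

Level $d$ has a KWIK learner [2] with accuracy $\alpha_d$ and failure probability $\delta/D$. At any pair, the learner either abstains or predicts a reward $\hat R_d\in[0,1]$ and a distribution $\hat T_d$. It receives samples only at pairs where it abstains. It *fails* if some prediction has error above $\alpha_d$, in the sense above, or if it receives more than $B_d\ge1$ samples, where $B_d$ is its KWIK bound. The event $\mathcal E$ that no learner fails has probability at least $1-\delta$.

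We keep the first prediction made at each pair. Thus the set $K_d$ of *known* pairs only grows, and the model on it never changes.

A learner is *oblivious* if $K_d$ is determined by the list of pairs it has been given, regardless of the outcomes. For such a learner, consider the lists in which every entry is still unknown after its predecessors. Let $B_d(U)$ be the largest number of entries from $U$ in such a list.

A tabular learner that needs $m$ samples per pair is oblivious, with $B_d(U)=m|U|$. So is the dynamic Bayesian network (DBN) learner of [1]. For it, $B_d(U)$ is at most $m$ times the number of parent configurations that occur in $U$, summed over the factors.

### C. Simulator Assumptions and Objectives

**Assumption 1.** *The chain is optimistic: $Q^*_{d+1}\le Q^*_d+\beta_d$ for known numbers $\beta_d$.*

With $b_d=\sum_{i=d}^{D-1}\beta_i$, this says that $Q_d^*+b_d$ is nonincreasing in $d$.

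**Assumption 2.** *Level $d$ can be restarted at any state of a nonempty set $I_d\subseteq S$, and is otherwise run along trajectories. The real world has $I_D=\{s_0\}$. A step at level $d$ costs $c_d>0$.*

A single start state gives trajectory-only access, while $I_d=S$ gives a generative simulator. A simulator can say nothing about states that it cannot reach, so we next specify where it is expected to help. Fix parameters $\mu_d\in(0,1]$, with $\mu_D=1$, and let $\mu=\min_d\mu_d$.

**Definition 1.** *A state $y$ is* covered *at level $d$ if there is an $s\in I_d$ such that, for every policy that is $\mu_d\epsilon$-optimal at $s$ in $\Sigma_d$, a rollout from $s$ in $\Sigma_d$ visits $y$ with probability at least $\mu_d$. The set of covered states is $C_d\supseteq I_d$.*

**Definition 2.** *Level $i<D$* prunes *$x=(s,a)$ if $s\in C_i$ and*

$$Q_i^*(x)+b_i+H\,T_i(S\setminus C_i\mid x)<V_D^*(s)-\epsilon .$$

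*The set $U_d$ consists of the pairs that no level $i<d$ prunes.*

For a generative simulator we take $\mu_i=1$, and the condition becomes $Q_i^*(x)+b_i<V_D^*(s)-\epsilon$. This is the test of [1, Lemma 2], with true values in place of the agent's estimates. The sets $U_d$ depend only on the problem and are not known to the agent.

A *level change* occurs when two consecutive steps are taken at different levels. Let $N_d$ be the total number of steps at level $d$. Our objectives are to

1. return a policy that is $\epsilon$-optimal at $s_0$ in $\Sigma_D$,
2. make few level changes, and
3. keep $\sum_dc_dN_d$ comparable to the cost of learning only $U_d$ at each level $d$.

## IV. DEFERRED MULTI-FIDELITY REINFORCEMENT LEARNING

### A. The Deferred MFRL Algorithm

Set

$$\eta=\frac\epsilon4,\qquad \zeta=\frac\eta5,\qquad p_d=\frac{\mu_d}{32L},\qquad \theta_d=\frac{p_d}{24L},\qquad \alpha_d=\frac{\theta_d}{2H}.$$

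The algorithm has $D$ phases. Phase $j$ solves $\Sigma_j$ with help from the lower levels. It leaves behind a set $Z_j$ of states, a *route* to each of them in $\Sigma_j$, and an upper estimate $W_j$ of $V_j^*$. Initially $Z_j=\emptyset$ and $W_j\equiv H$. The following definitions refer to phase $j$.

*Heuristic.* For $d<j$ and $x\in K_d$, let

$$q_d(x)=\hat R_d(x)+\gamma\sum_y\hat T_d(y\mid x)W_d(y)+2\zeta .$$

Let $h(x)$ be the minimum of $H$ and all available values $q_d(x)+b_d-b_j$.

*Stages and queues.* The *stage* of a pair $x=(s,a)\notin K_j$ is the least $d<j$ with $s\in Z_d$ and $x\notin K_d$. If there is no such $d$, the stage is $j$. Each level $d<j$ has a queue of requested pairs, which is served in order.

- For an oblivious learner, a request buys one sample. A pair of stage $d$ is *pending* if it will be in $K_d$ once the queue is served.
- For any other learner, a request buys samples until its pair is known. A pair of stage $d$ is *pending* if it is in the queue.

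Pairs of stage $j$ are never pending. To sample $(s,a)$ at level $d<j$, the agent repeats rollouts along the route to $s$ until it arrives, and then executes $a$.

*Two value functions.* Consider a rollout of $\pi$ from $s$ in the learned model of level $j$. It *exits* when it is first about to take a pair outside $K_j$. Let $\nu_s^\pi(x)$ be the probability that it exits at $x$, and let $|\nu_s^\pi|$ be the total exit probability. For a payoff function $g$, put

$$J_g^\pi(s)=\mathbb E[\text{predicted reward before exit}]+\sum_x\nu_s^\pi(x)g(x).$$

The *optimistic value* $\bar V$ is the unique solution of

$$\bar V(s)=\max_a\begin{cases}\min\{h(s,a),\ \hat R_j(s,a)+\gamma\sum_y\hat T_j(y\mid s,a)\bar V(y)\},&(s,a)\in K_j,\\ h(s,a),&(s,a)\notin K_j.\end{cases}\tag{1}$$

Let $\bar\pi$ be a policy that attains the maximum. The *deferred value* is

$$F(s)=\max_\pi J_f^\pi(s),\qquad f(x)=\begin{cases}-\eta,&x\text{ pending},\\ h(x)+\eta,&\text{otherwise}.\end{cases}\tag{2}$$

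This is an ordinary discounted planning problem. Let $\pi^F$ be an optimal policy for it.

**Algorithm 1** Deferred MFRL

For $j=1,\dots,D$, and while some state of $I_j$ is unfinished, compute (1) and (2) and apply the first rule that fits.

1. If an unfinished $s\in I_j$ has $|\nu_s^{\bar\pi}|\le p_j$, call FINISH$(s,\bar\pi)$.
2. If an unfinished $s\in I_j$ has $F(s)\ge\bar V(s)$, call FINISH$(s,\pi^F)$ when $|\nu_s^{\pi^F}|\le p_j$, and TRIAL$(s,\pi^F)$ otherwise.
3. Otherwise *sweep*: serve the queue of every level that is the stage of a pending pair.

Return the policy with which $s_0$ was finished in phase $D$.

TRIAL$(s,\pi)$: Draw $d\in\{1,\dots,j\}$ with probability proportional to $\mu_d/c_d$.

- If $d<j$, roll out $\pi$ from $s$ in the learned model, which uses no samples. If it exits at a non-pending pair of stage $d$, append that pair to queue $d$.
- If $d=j$ and $\nu_s^\pi$ puts mass at least $\theta_j$ on stage $j$, roll out $\pi$ from $s$ in $\Sigma_j$ until it ends or exits. If it exits at a pair of stage $j$, execute that pair and give the sample to the learner.

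FINISH$(s,\pi)$: Mark $s$ finished for this phase. Consider each $y\notin Z_j$ that the model rollout of $\pi$ from $s$ visits, at or before its exit, with probability at least $\mu_j/2$. Add $y$ to $Z_j$, store $(s,\pi)$ as its route, and set $W_j(y)=\min\{H,J_0^\pi(y)+\eta\}$.

### B. A Bandit Example

Suppose that there is one state and $\gamma=0$. A sweep occurs only when every unknown arm with $h\ge\bar V-\eta$ is pending, and it advances all these arms by a stage. Hence $\bar V$ falls by $\eta$ within $D$ sweeps, however many arms there are.

With many states, it is tempting to apply this rule at each state separately. Theorem 2 below shows that no rule confined to unprunable pairs can work. Algorithm 1 instead compares whole policies at a start state. This allows it to try some prunable pairs, but only in a bounded proportion.

### C. Theoretical Analysis

Our main result addresses all three objectives. All proofs are in the Appendix.

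**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties for arbitrary KWIK learners.*

*(a) On $\mathcal E$, it halts almost surely and returns a policy that is $\epsilon$-optimal at $s_0$ in $\Sigma_D$.*

*(b) On $\mathcal E$, the number of level changes is*

$$O\!\left(D^3HL^2\log^2\frac{2L}{\mu}\right).$$

*If all predicted transitions are deterministic, $L^2$ can be replaced by $L$. If no $K_d$ can grow more than $|\Sigma|$ times, the number is also at most $D+2D|\Sigma|$.*

*(c) For every level, $\mathbb E[N_d\mathbf 1_{\mathcal E}]=O(HL^2B_d/\mu_d)$.*

*(d) If the learners are oblivious, then*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_dc_dN_d\Big]\le300\,HL^2\sum_d\frac{c_d\,B_d(U_d)}{\mu_d}.$$

The hidden constants are absolute. The choice $\mu=1$ is allowed under any form of access, and smaller values enlarge the covered sets. The last condition in (b) holds for tabular and DBN learners, so for them our count never exceeds that of [1].

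Part (c) bounds all visits to a level together. With Markov's inequality, it gives a high-probability polynomial bound of the kind in [1, Theorem 3].

The costs enter the algorithm only as weights, so they can be chosen to favor the real world. Taking $c_D=1$ and $c_d=\mu_d/(DB_d(\mathcal X))$ for $d<D$ gives

$$\mathbb E[N_D\mathbf 1_{\mathcal E}]\le300HL^2\,(B_D(U_D)+1).$$

This is a quantitative counterpart of [1, Property 1].

Three lemmas lead to the theorem. Each holds as long as no learner has failed. At a given moment of phase $j$, let $M^\circ$ be the MDP that uses the predictions on $K_j$ and the true parameters of $\Sigma_j$ elsewhere. Write $Q^\circ,V^\circ$ for its optimal values. The first lemma says that the heuristics and routes are sound.

**Lemma 1.** *In phase $j$:*

*(i) $h\ge Q^\circ$, $\bar V\ge V^\circ$, and $\bar V$ never increases.*

*(ii) If $x=(s,a)$ has stage $d$ and $x\notin U_d$, then $h(x)\le V^\circ(s)-2\eta$.*

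*(iii) A policy that finishes $s$ is $\mu_j\epsilon$-optimal at $s$ in $\Sigma_j$. A rollout along a stored route reaches its target in $\Sigma_j$ with probability at least $\mu_j/4$.*

*(iv) When the phase ends, $C_j\subseteq Z_j$, $W_j\ge V_j^*$ everywhere, and $W_j\le V_j^*+\eta+\zeta$ on $Z_j$.*

Call a pair of stage $d$ *useful* if it lies in $U_d$ and is not pending. While the deferred value is at least the optimistic value, a fixed share of the exits is useful.

**Lemma 2.** *If $F(s)\ge\bar V(s)$, then $\nu=\nu_s^{\pi^F}$ satisfies $\nu(\mathrm{useful})\ge|\nu|/(6L)$.*

When the inequality is reversed, every policy that remains competitive must have a share of its exits in the queues. A single sweep then advances all such policies.

**Lemma 3.** *Phase $j$ contains $O(DHL^2\log^2(2/p_j))$ sweeps. If all predicted transitions are deterministic, it contains $O(DHL\log^2(2/p_j))$.*

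## V. LIMITS ON SWITCHING

Both lower bounds hold even with generative simulators and $\beta_d=0$. In that case, $(s,a)\notin U_d$ exactly when $Q_i^*(s,a)<V_D^*(s)-\epsilon$ for some $i<d$.

### A. Algorithms That Never Try a Prunable Pair

Call an algorithm *strict* if, on every such chain and with probability at least $1-\delta$, it returns an $\epsilon$-optimal policy and executes only pairs of $U_d$ at each level $d$. This is a natural multi-state form of the pruning guarantee for bandits in [1, Section IV].

**Theorem 2.** *Let $D\ge3$, $\ell\ge2$, $H\ge2\ell$, $L>16\ell^2$ and $\delta\le1/(4\ell+6)$. There is a chain with $O(2^\ell)$ pairs, each having at most two successors, on which every strict algorithm makes at least $(D-2)2^{\ell-3}$ level changes in expectation.*

These models have $|\Sigma|=\Theta(2^\ell)$ parameters. Take $H=2\ell$ and $L=17\ell^2$. Strict algorithms then need $\Omega(D|\Sigma|)$ changes, while Algorithm 1 needs only $D^3\operatorname{polylog}|\Sigma|$.

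### B. Algorithms with Bounded Overhead

Allowing a larger cost overhead does not remove the dependence on the other parameters.

**Theorem 3.** *Let $D\ge3$, $H\ge4$, $L\ge32$ and $\lambda\ge1$. There are costs $c_1<\dots<c_D$ and a finite family of deterministic chains with the following property. Suppose that on each of them, with probability at least $0.9$, an algorithm returns an $\epsilon$-optimal policy at cost at most $\lambda\sum_dc_d|U_d|$. Then on one of them its expected number of level changes is at least*

$$0.8\,(D-2)\lfloor H/4\rfloor\lfloor L/8\rfloor .$$

On deterministic chains, a learner that memorizes each outcome never fails and has $B_d(U)=|U|$. By Theorem 1 and Markov's inequality, Algorithm 1 meets the hypothesis with $\lambda=3000HL^2$. For fixed $D\ge3$ and this overhead, the optimal worst-case number of changes on deterministic chains is therefore $\tilde\Theta(HL)$.

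## VI. CONCLUSIONS

The number of simulator switches in MFRL need not grow with the model, even when the cost must track the unprunable part of each level. To achieve this, an agent must accept some samples at prunable pairs.

Our guarantee concerns a policy learned with restarts, and we do not bound mistakes along a single unbroken trajectory. We also ask the learners for finer accuracy than KWIK-Rmax does, so our worst-case sample bound has a higher degree in $1/\epsilon$. The exact dependence of the switch count on $D$ remains open, as does the gap between $L$ and $L^2$ for stochastic chains.

## APPENDIX

Put $\zeta_j=2\alpha_jH^2=\mu_j\epsilon/(768L)$. Then $\zeta_j\le\zeta$ and $2\zeta_j\le Hp_j$. By the simulation lemma, values in $M^\circ$ and $\Sigma_j$ differ by at most $\zeta_j$.

*Proof of Lemma 1:* We use induction on $j$. Let $d<j$ and $x\in K_d$. Replacing $\hat R_d,\hat T_d$ by $R_d,T_d$ changes $q_d(x)$ by at most $\alpha_d(1+H)\le\zeta$. Part (iv) for phase $d$ then gives

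$$Q_d^*(x)+\zeta\le q_d(x)\le Q_d^*(x)+H\,T_d(S\setminus C_d\mid x)+\eta+4\zeta .\tag{3}$$

(i) By (3) and Assumption 1, $h\ge\min\{H,Q_j^*+\zeta\}\ge Q^\circ$. The operator in (1) is a monotone contraction, and it maps $V^\circ$ to a function at least $V^\circ$. Hence $\bar V\ge V^\circ$. During a phase, $h$ only decreases, $K_j$ only grows, and predictions are fixed. So the operator and its fixed point only decrease.

(ii) Some level $i<d$ prunes $x$, so $s\in C_i\subseteq Z_i$. Since the stage of $x$ exceeds $i$, we have $x\in K_i$. By (3) and Definition 2,

$$h(x)\le V_D^*(s)-b_j-\epsilon+\eta+4\zeta\le V_j^*(s)-3\eta+4\zeta\le V^\circ(s)-2\eta .$$

(iii) Iterating (1) along $\bar\pi$ gives $\bar V\le J_h^{\bar\pi}$. All exit payoffs are at most $H+\eta\le2H$. Under either finishing rule, the policy $\pi$ therefore satisfies

$$J_0^\pi(s)\ge\bar V(s)-2Hp_j\ge V^\circ(s)-\mu_j\epsilon/16 .\tag{4}$$

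Rewards are nonnegative, so the value of $\pi$ at $s$ in $\Sigma_j$ is at least $V_j^*(s)-\mu_j\epsilon/16-2\zeta_j\ge V_j^*(s)-\mu_j\epsilon$. By coupling, a route succeeds with probability at least $\mu_j/2-\alpha_jH\ge\mu_j/4$.

(iv) Let $y\in C_j$, let $s$ be the start state from Definition 1, and let $\pi$ finish $s$. By (iii), a true rollout of $\pi$ visits $y$ with probability at least $\mu_j$. The model rollout does so at or before its exit with probability at least $\mu_j-\alpha_jH-p_j\ge\mu_j/2$. Thus $y\in Z_j$.

Now suppose that FINISH$(s,\pi)$ adds $y$ to $Z_j$. In $M^\circ$, follow $\pi$, but switch to an optimal policy if $y$ is reached at or before the exit. This strategy has value at most $V^\circ(s)$, so

$$V^\circ(s)\ge J_0^\pi(s)+\frac{\mu_j}2\big(V^\circ(y)-J_0^\pi(y)\big).$$

With (4), this gives $0\le V^\circ(y)-J_0^\pi(y)\le\epsilon/8$. Both bounds on $W_j(y)$ follow because $\epsilon/8+\zeta\le\eta$. Outside $Z_j$ we have $W_j=H\ge V_j^*$. ∎

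*Proof of Lemma 2:* Write $s_x$ for the state of a pair $x$. Iterating the Bellman inequality for $V^\circ$ up to the exit gives

$$F(s)\le V^\circ(s)+\sum_x\nu(x)\big(f(x)-V^\circ(s_x)\big).$$

The sum is nonnegative because $F(s)\ge\bar V(s)\ge V^\circ(s)$. The difference $f(x)-V^\circ(s_x)$ is at most $H+\eta$ at useful pairs. At all other pairs it is at most $-\eta$, by (2) or by Lemma 1(ii). Hence $(H+2\eta)\,\nu(\mathrm{useful})\ge\eta|\nu|$. Finally, $(H+2\eta)/\eta=4L+2\le6L$. ∎

*Proof of Lemma 3:* Suppose that the phase has at least $N$ sweeps, and fix a start state $s$ that is unfinished at sweep $N$. A subscript $k\le N$ refers to the moment just before sweep $k$. Put $v_k=\bar V_k(s)$. The sequence $v_k$ is nonincreasing, and $F_k(s)<v_k$ because rule 2 did not apply.

Let $m=\lceil24DHL\ln(2/p_j)\rceil$ and fix $n$ with $m<n\le N$. Let $\pi=\bar\pi_n$. For $k\le n$, let $\nu_k$ be the exit measure of this same policy from $s$ at moment $k$. Then $|\nu_k|\ge|\nu_n|>p_j$, since $K_j$ grows and rule 1 did not apply. We claim that

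$$v_{n-m}-v_n>\eta|\nu_n|/2 .\tag{5}$$

Suppose not, and let $n-m\le k<n$. In (1) at moment $n$, bound the minimum by its second term at pairs known at moment $k$. At other pairs, use the bound $h_n\le h_k$. Iterating along $\pi$ gives $v_n\le J^\pi_{h_k}(s)$, where $J$ is evaluated at moment $k$. Since $h_k\le H$,

$$v_k>F_k(s)\ge v_n+\eta|\nu_k|-(H+2\eta)\,\nu_k(\mathrm{pending}).$$

We have assumed that $v_k-v_n\le\eta|\nu_k|/2$, so

$$\nu_k(\mathrm{pending})>|\nu_k|/(12L).\tag{6}$$

Now draw one infinite trajectory of $\pi$ from $s$ in $M_n^\circ$, which agrees with all earlier predictions. Let $\tau_k$ be the first time it takes a pair that is outside $K_j$ at moment $k$, and let $d_k$ be that pair's stage at moment $k$. Define

$$\phi_k=\gamma^{\tau_k}\Big(1-\frac{d_k}{2DH}\Big),\qquad\Phi_k=\mathbb E\,\phi_k,$$

with $\phi_k=0$ if $\tau_k=\infty$. Then $|\nu_k|/2\le\Phi_k\le|\nu_k|\le1$.

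The pair $(\tau_k,d_k)$ never decreases in lexicographic order. If only $d_k$ increases, $\phi_k$ falls by at least $\gamma^{\tau_k}/(2DH)$. The same holds if $\tau_k$ increases, since then $\phi_{k+1}\le\gamma^{\tau_k}(1-1/H)$. One of these happens whenever the exit pair is pending at sweep $k$. By (6),

$$\Phi_{k+1}\le\Phi_k-\frac{\nu_k(\mathrm{pending})}{2DH}\le\Big(1-\frac1{24DHL}\Big)\Phi_k .$$

After $m$ sweeps we get $|\nu_n|\le2\Phi_n\le p_j$. This contradiction proves (5).

Next put $g_k=v_k-V_j^*(s)+\zeta_j+Hp_j$. By Lemma 1(i), $Hp_j\le g_k\le2H$. We also have

$$v_n\le J_0^\pi(s)+H|\nu_n|\le V_j^*(s)+\zeta_j+H|\nu_n|,$$

so $g_n\le3H|\nu_n|$. Thus (5) yields $g_{n-m}>(1+\frac1{24L})g_n$ for every $m<n\le N$. Since $\ln(1+\frac1{24L})\ge\frac1{25L}$, we conclude that

$$N\le m\big(1+25L\ln(2/p_j)\big).$$

If the predictions are deterministic, each $\nu_k$ is supported on one pair. Then (6) implies $\nu_k(\mathrm{pending})=|\nu_k|$, and the argument works with $m=\lceil2DH\ln(2/p_j)\rceil$. ∎

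*Proof of Theorem 1:* We begin with (b). Starting new phases causes at most $D-1$ changes. A sweep that visits $r\le D-1$ levels causes at most $r+1$ more. Lemma 3, summed over the phases, gives the first two bounds.

If no pair is pending, then $F\ge J_h^{\bar\pi}\ge\bar V$ and no sweep occurs. So $r\ge1$, and every level that a sweep visits enlarges its known set. Charging at most two changes to each enlargement gives the third bound.

For the other parts, put $\omega_d=c_d/\mu_d$ and $z=\sum_{d\le j}1/\omega_d$. A trial in phase $j$ draws $d$ with probability $1/(z\omega_d)$. Say that it *gains* $\omega_d$ if it appends a pair of $U_d$ to queue $d$, or if $d=j$ and it gives the learner a pair of $U_j$.

Condition on the history before a trial, with no failure so far, and let $\nu$ be the trial's exit measure. Given $d<j$, a gain occurs with probability equal to the useful mass of $\nu$ at stage $d$. Given $d=j$, the probability is at least the useful mass at stage $j$ minus $\theta_j$. This covers both a skipped rollout and the coupling error $\alpha_jH\le\theta_j$. By Lemma 2 and $|\nu|>p_j=24L\theta_j$,

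$$\mathbb E[\text{gain}]\ge\frac1z\Big(\frac{|\nu|}{6L}-\theta_j\Big)\ge\frac{|\nu|}{8Lz}.\tag{7}$$

(a) By (7), each trial files a request or supplies a sample with probability bounded away from zero. Before a failure, only finitely many requests and samples are possible. There are finitely many sweeps, and each ends almost surely by Lemma 1(iii). So the algorithm halts almost surely on $\mathcal E$. Its output is $\epsilon$-optimal by Lemma 1(iii).

(c) We count the rollouts and samples begun before any failure, which includes all of them on $\mathcal E$. At most $B_d+1$ such samples reach learner $d$. In phase $d$, a rollout in $\Sigma_d$ takes at most $H$ expected steps and supplies a sample with probability at least $\theta_d-\alpha_dH=\theta_d/2$. This phase therefore takes at most $2H(B_d+1)/\theta_d=O(HL^2B_d/\mu_d)$ expected steps at level $d$. In later phases, Lemma 1(iii) and Wald's identity bound the expected steps per sample by $4H/\mu_d+1\le5H/\mu_d$.

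(d) Charge a trial the cost of its own steps, plus $5H\omega_d$ if it files a request at level $d$. For oblivious learners, this covers the expected cost of serving the request. Since $\mu_j=32Lp_j<32L|\nu|$, the conditional expected charge is at most

$$\frac{5H|\nu|+H\mu_j}{z}\le\frac{37HL|\nu|}{z}.$$

By (7), this is at most $296HL^2$ times the conditional expected gain.

List the pairs given to learner $d$ in phase $d$, followed by all requests filed at level $d$. Every entry is unknown after its predecessors, because pending pairs are never requested. At most $B_d(U_d)$ entries lie in $U_d$, so the total gain is at most $\sum_d\omega_dB_d(U_d)$. Summing over the trials begun before any failure proves (d). ∎

In the remaining proofs, an action *pays* $u\in[0,H]$ if it gives reward $u/H$ and moves to an absorbing state whose only action gives reward $u/H$ at every level. Its value is then $u$. The state space includes such a state for each payoff used. Simulators are generative, and $\beta_d=0$.

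*Proof of Theorem 2:* Put $u=H/8$ and note that $\gamma^\ell\ge1/2$. Each binary word $w$ of length $t\le\ell$ is a node with two states $(w,\sigma)$, where $\sigma=\pm1$. The start state is $(\emptyset,1)$. Define a chain $M$ as follows.

- A leaf state has one action. It pays $u$ in the real world and $H$ in every simulator.
- A state $(w,\sigma)$ of depth $t<\ell$ has actions $0$ and $1$. In the real world, action $a$ gives no reward and moves to $(wa,\sigma')$, where $\mathbb E\sigma'=\sigma t/(t+1)$.
- At these states, in every simulator, action $0$ pays $H$ and action $1$ pays $\gamma^{\ell-t}u(4+t^2/\ell^2)$.

All real values at depth $t$ equal $\gamma^{\ell-t}u$, so $M$ is optimistic. Run a strict algorithm on $M$. Let $o(w)$ be the first time that action $1$ is executed at node $w$ at a level $d\ge2$. Let $r(z)$ be the first time that an action of leaf $z$ is executed in the real world.

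*Claim 1: If $w0$ is a prefix of a leaf $z$, then $\Pr[o(w)<r(z)]\le2\delta$.*

Let $t$ be the depth of $w$, fix a sign $\sigma_0$, and put

$$g(y)=4-\frac{t^2}{\ell^2}+\frac{2ty}{\ell}+\frac1{\ell^2}.$$

This function lies between $1$ and $8$ on $[-1,1]$. Modify $M$ so that $(z,\sigma)$ pays $u\,g(\sigma\sigma_0)$ in the real world. From a state of sign $\sigma$ at depth $t'$, the expected sign at a leaf is $\sigma t'/\ell$. If that state lies on the path to $z$, its real value is therefore $\gamma^{\ell-t'}u\,g(\sigma\sigma_0t'/\ell)$. Moreover,

$$g(\pm t'/\ell)\le4+\frac{t'^2}{\ell^2}+\frac{1-(t'-t)^2}{\ell^2}.$$

The last term is nonpositive unless $t'=t$, and at depth $t$ the path uses action $0$. So the modified chain is optimistic.

At $(w,\sigma_0)$, the real value exceeds the simulated value of action $1$ by $\gamma^{\ell-t}u/\ell^2\ge H/(16\ell^2)>\epsilon$. Level 1 thus prunes that action, and the algorithm executes it above level 1 with probability at most $\delta$. Runs on the two chains coincide until $r(z)$. A union bound over $\sigma_0$ proves the claim.

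*Claim 2: $\Pr[o(\emptyset)=\infty]\le2\delta$.*

Choose two leaves that begin with $1$. Form two optimistic chains by raising the real payoff of one leaf or the other to $4u$. Any policy reaches one of these leaves with probability at most $1/2$, and loses at least $3u/4>\epsilon$ in the corresponding chain. If $o(\emptyset)=\infty$, the run is the same on all three chains, so it is unsuccessful on at least one of the two modified chains.

*Claim 3: Let $w$ have depth $\ell-1$ and let $2\le d<D$. With probability at least $1-\delta$, action $1$ at $w$ is not executed above level $d$ before it is executed at level $d$.*

Let this action pay $0$ at both states of $w$, at all levels from $d$ upward. The chain remains optimistic. The real value at $w$ is still $\gamma u>\epsilon$, so level $d$ prunes the action. The runs coincide until its first execution at a level at least $d$, which proves the claim.

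Now consider the $2^{\ell-2}$ nodes $w$ of depth $\ell-1$ that begin with $0$. Call $w$ *orderly* if

- $o(\emptyset)<\infty$,
- $r(w0)\le o(w)$, and
- $r(w1)\le o(v)$ whenever $v0$ is a prefix of $w$.

By Claims 1 and 2, this has probability at least $1-2(\ell+1)\delta$. For an orderly node, $o(w)<r(w1)\le o(\emptyset)<\infty$. If orderly nodes $w<w'$ have last common ancestor $v$, then

$$r(w1)\le o(v)<r(w'0)\le o(w').$$

The middle inequality holds because reaching $w'0$ in the real world requires action $1$ at $v$. Hence the intervals $[o(w),r(w1)]$ of orderly nodes are disjoint.

For each $w$ and $2\le d<D$, with probability at least $1-(2\ell+3)\delta\ge1/2$, the node is orderly and the event of Claim 3 holds. Its interval then contains a step at level $d$ and ends at level $D$, so it contains a change out of level $d$. Summing over $w$ and $d$ proves the theorem. ∎

*Proof of Theorem 3:* Let $\ell=\lfloor H/4\rfloor$ and $n=\lfloor L/8\rfloor$. For $1\le k\le n$, put $u_k=H/2-2k\epsilon\in[H/4,H/2]$. Let $\kappa$ be a large integer. All $o(1)$ terms refer to $\kappa\to\infty$ with the other parameters fixed. Set $c_1=1/|\mathcal X|$ and $c_d=\kappa^d$ for $d\ge2$.

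*Construction.* A *$k$-bundle* is a set $G_2$ of actions at one state, together with uniformly random nested subsets $G_2\supset\dots\supset G_D$ of sizes $|G_d|=\kappa^{k+D-d}$ and a uniformly random *key* in $G_D$. At level $d<D$, the actions of $G_{d+1}$ pay $u_k$ and the others pay $0$.

The start state has one $k$-bundle for each $k$. For each $k$ and $1\le i\le\ell$, there is a layer $(k,i)$ of $\kappa$ states. Each of them has a $k$-bundle and a *gate* action that pays $H$ in every simulator. Choose one state $y_{k,i}$ uniformly from each layer, and put $y_{k,0}=s_0$. All random choices are independent.

In the real world of the chain $M_0$:

- For $i<\ell$, the key of the $k$-bundle at $y_{k,i}$ gives reward $u_k/H$ and leads to $y_{k,i+1}$.
- All other bundle actions pay $0$.
- Gates pay $H/16$ at the chosen states and $H$ elsewhere.

Every key has real value at most $\ell/2+H/16\le3H/16$, which is less than $u_k-\epsilon$ for all $k$.

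The chain $M_k$ differs from $M_0$ only in the real world. The key at $y_{k,\ell}$ pays $u_k$. For $k'>k$, all keys of $k'$-bundles pay $0$ and all gates in layers $(k',i)$ pay $H$. All these chains are optimistic, and our family consists of all their realizations.

*Cost.* In $M_k$ we have $V_D^*(s_0)=u_k$, and an $\epsilon$-optimal policy must take all the keys along $y_{k,0},\dots,y_{k,\ell}$. For $d\ge2$, the set $U_d$ contains only gates, actions of absorbing states, and the sets $G_d$ of the $k'$-bundles at states $y_{k',i}$ with $k'\le k$. Hence $\sum_dc_d|U_d|=O(\kappa^{k+D})$, with a constant independent of $\kappa$.

Extend the algorithm so that it runs its output for $\ell+1$ real steps from $s_0$. Measure time by cumulative cost. Let $t_{k,i}$ be the time at which the key of the $k$-bundle at $y_{k,i}$ is first executed in the real world. There is a $\Gamma$ independent of $\kappa$ such that, with $\Lambda_k=\Gamma\kappa^{k+D}$, we have $t_{k,\ell}\le\Lambda_k$ with probability at least $0.9$ on $M_k$.

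*Finding a key.* From now on, probabilities refer to the random chain $M_0$. For a fixed bundle and $d\ge2$,

$$\Pr[\text{the key is among the first }N\text{ distinct actions of }G_d\text{ executed at levels}\ge d]\le N/|G_d|.\tag{8}$$

To see this, condition on $G_2,\dots,G_d$ and on all choices outside the bundle. Samples below level $d$ depend on nothing else. The remaining roles of the actions in $G_d$ form a uniformly random permutation, so the $i$th action tried is the key with probability at most $1/|G_d|$.

By (8) with $d=D$, we have $\Pr[t_{k,0}\le\Lambda_{k-1}]\le\Gamma/\kappa$ for every $k$. Runs on $M_0$ and $M_k$ coincide until $t_{k,\ell}$ or some $t_{k',0}$ with $k'>k$. Therefore the event

$$A_k=\{\Lambda_{k-1}<t_{k,0}<t_{k,1}<\dots<t_{k,\ell}\le\Lambda_k\}$$

has probability at least $0.9-o(1)$.

*Counting changes.* Fix $k$, $1\le i\le\ell$ and $2\le d<D$, and consider the bundle at $y_{k,i}$. By time $\Lambda_k$, at most $\Gamma|G_d|/\kappa$ steps are taken above level $d$, and at most $\Gamma|G_d|$ at level $d$.

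The run before $t_{k,i-1}$ is independent of $y_{k,i}$. So the expected number of level-$d$ steps at that state before $\min\{t_{k,i-1},\Lambda_k\}$ is at most $\Gamma|G_d|/\kappa$. By Markov's inequality, this number is at most $|G_d|/\sqrt\kappa$ with probability $1-o(1)$.

Suppose that this bound and $A_k$ both hold, but level $d$ is unused during $(t_{k,i-1},t_{k,i}]$. Then the key is among the first $(\Gamma/\kappa+1/\sqrt\kappa)|G_d|$ actions counted in (8), which has probability $o(1)$.

For large $\kappa$, it follows that with probability at least $0.8$, the event $A_k$ holds and this interval contains a change into level $d$. Such a change belongs to the original algorithm, since the added steps are all at level $D$. The intervals for different $(k,i)$ are disjoint when the corresponding events $A_k$ hold. The expected number of changes is therefore at least $0.8(D-2)n\ell$, and some realization of $M_0$ attains at least this average. ∎
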